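# Region-Width and the Accuracy of Generalized Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a message in generalized belief propagation (GBP) is governed by the region-width, and region pursuit fixes this budget before searching for good regions. We determine how accurate the best choice of regions can be. Let $\gamma_W$ be the smallest number of nodes in a subgraph of tree-width greater than $W$. For binary pairwise models in strong fields, on every graph, the best order of accuracy among "regular" region graphs of width $W$ is exactly $\gamma_W$. For weak interactions the same holds up to a factor depending on the degree. The regular class contains all cluster variation graphs and all non-singular region graphs. We construct optimal regions, with error bounds that are uniform in the size of the model. On the square lattice their order is $\Theta(W^2)$, against $O(\sqrt W)$ for Kikuchi's squares. Outside the regular class the picture changes completely. After five isolated fair coins are added, every graph has a valid region graph of width 4 on which, for all potentials, some fixed point of GBP gives the exact marginals.

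## 1 INTRODUCTION

Generalized belief propagation [Yedidia et al., 2005] improves on belief propagation (BP) by treating larger clusters of variables jointly. Its accuracy depends heavily on which clusters are used. [Welling, 2004] observed that a large region can be cheap, because the cost of its messages depends on its *region-width* and not on its size. He proposed to fix a maximal width $W$ and add regions greedily.

Later work found structural tests that rule out bad choices, such as non-singularity [Welling et al., 2005] and tree-robustness [Gelfand and Welling, 2012]. These tests do not say how much accuracy a given width can deliver. For BP the answer is classical: the error first appears at an order equal to the girth. In this paper we ask: *what replaces the girth when regions of width $W$ are allowed?*

**Definition:** *The $W$-girth $\gamma_W(G)$ of a graph $G$ is the smallest number of nodes in a subgraph of tree-width greater than $W$. It is infinite if there is no such subgraph.*

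Thus $\gamma_1$ is the girth. We prove that no regular region graph of width $W$ has an order of accuracy above $\gamma_W$, however many regions it has and however large they are (section 4). We then construct one that attains $\gamma_W$ (section 5). Finally we show that such a limit does not follow from the validity conditions alone: width 4 then suffices for an exact fixed point (section 6).

## 2 GBP AND REGION GRAPHS

Let $G=(V,E)$ be a finite simple graph and let $x_i\in\{0,1\}$. Every positive pairwise model on $G$ has the form

$$p(x)=\frac1Z\prod_{i\in V}\lambda_i^{x_i}\prod_{ij\in E}e^{K_{ij}x_ix_j}.\tag{1}$$

We call $\lambda_i>0$ the activities and $K_{ij}$ the couplings. The terms in the two products are the factors $\psi_a$. We write $p_i=p(x_i=1)$, $x^S=\prod_{i\in S}x_i$ and $\lambda^S=\prod_{i\in S}\lambda_i$. Throughout, $W\ge1$.

We use the definitions of [Welling, 2004]. A *region* is a set of variables together with some factors on those variables. A *region graph* (RG) is a directed acyclic graph of regions in which a parent contains the variables and factors of its children. Copies of a region are allowed. Let $D(r)$ consist of $r$ and its descendants. The counting numbers are determined by

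$$\sum_{r:\,s\in D(r)}c_r=1\qquad\text{for every region }s.\tag{2}$$

The RG is *valid* if the regions containing any given variable or factor (C1) are connected and (C2) have total counting number 1.

The *induced graph* of a region joins two of its variables if they share a factor of that region or a child. Its tree-width is the *region-width*. The width of an RG is the largest width of its regions.

GBP keeps a positive message $m_{sd}(x_d)$ on each arc $s\to d$ and forms the beliefs

$$b_r\ \propto\ \prod_{a\in r}\psi_a\prod_{s\to d:\ d\in D(r),\ s\notin D(r)}m_{sd}.\tag{3}$$

The messages are a *fixed point* when the beliefs are *consistent*, meaning that each parent marginalizes to its children. We write $b_i$ for the resulting estimate of $p_i$.

A *variation* is a consistent family of signed measures $\delta_r$ of total mass zero. We write $\langle f,\delta_r\rangle=\sum_xf(x)\delta_r(x)$, and $\delta_a$ for the marginal on the variables of $a$ taken in any region containing $a$.

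The next lemma is the usual link between fixed points and stationary points of the free energy [Yedidia et al., 2005], [Peltre, 2020]. We give a proof because we need it for copies and zero counting numbers.

**Lemma 1: Fixed Points**
*On a valid RG, positive consistent beliefs come from a fixed point if and only if every variation satisfies*

$$\sum_rc_r\langle\log b_r,\delta_r\rangle=\sum_a\langle\log\psi_a,\delta_a\rangle.\tag{4}$$

**Proof:** Working up from the leaves, there are unique functions $g_s(x_s)$ with
$$\log b_r-\sum_{a\in r}\log\psi_a=\sum_{s\in D(r)}g_s.$$
By Eq. 2, C1 and C2, Eq. 4 says that $\sum_s\langle g_s,\delta_s\rangle=0$ for all variations. By linear algebra this holds exactly when there are functions $\ell_{sd}(x_d)$ with
$$g_s=\text{const}+\sum_{q\to s}\ell_{qs}-\sum_{s\to d}\ell_{sd}.$$
When we sum over $s\in D(r)$ the arcs inside $D(r)$ cancel, which gives Eq. 3 with $m=e^\ell$. The converse follows from the uniqueness of $g$. □

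For a nonempty set $S$ of variables, an *$S$-class* $\mathcal C$ is a connected component of the regions containing $S$. Consistency says that the expectation of $x^S$ is constant on each $S$-class. A variation is therefore given by one free number per class, and Eq. 4 becomes

$$\sum_{r\in\mathcal C}c_r\,[x^S]\log b_r=\theta_{\mathcal C}\qquad\text{for every }S\text{-class }\mathcal C.\tag{5}$$

Here $[x^S]$ extracts a coefficient of a multilinear polynomial. We have $\theta_{\mathcal C}=\log\lambda_i$ for the unique $\{i\}$-class and $\theta_{\mathcal C}=K_{ij}$ for the $\{i,j\}$-class that holds the factor $ij$. For all other classes $\theta_{\mathcal C}=0$.

Copies allow us to prescribe the counting numbers.

**Lemma 2: Free Weights**
*Take an RG satisfying C1 in which each factor belongs exactly to one region and its ancestors. Let $w_r$ be integers with $\sum_{r\ni i}w_r=1$ for every variable $i$. By adding regions that copy the variables of existing ones, we can obtain a valid RG whose fixed points are given by Eq. 4 on the original graph, with $w$ in place of $c$. Each class has total counting number equal to its total weight.*

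**Proof:** Fix a region $r$. Add a set $P$ of copies of $r$ as ancestors of $r$. Also add a leaf that has the variables of $r$, has no factors, and has exactly $P$ as its ancestors. By Eq. 2, the total counting number of $P\cup\{r\}$ equals the old $c_r$, so the other old regions are unaffected. The leaf has counting number $1-\sum_{s\in P}c_s$.

This number is $-1$ if $P$ consists of two unlinked copies. It is $+1$ if $P$ consists of two copies that are both parents of two further copies. By repeating these steps we can give $r$ and its copies the total $w_r$. The copies share the belief and the classes of $r$. Condition C2 holds for variables by hypothesis and for factors by Eq. 2. □

## 3 REGULAR REGION GRAPHS

**Definition:** *A valid RG is "regular" if $\kappa_{\mathcal C}=\sum_{r\in\mathcal C}c_r$ is nonzero for every class $\mathcal C$.*

**Example:** In a cluster variation graph the regions are closed under intersection and linked by containment. The regions containing $S$ have a smallest member, so Eq. 2 gives $\kappa_{\mathcal C}=1$. These graphs are regular.

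**Example:** An RG is *non-singular* if, with constant factors, its only fixed point has uniform beliefs [Welling et al., 2005]. Such graphs are regular. Indeed, suppose that an $S$-class has $\kappa_{\mathcal C}=0$. Take beliefs proportional to $1+\frac12\prod_{i\in S}(2x_i-1)$ on $\mathcal C$ and uniform elsewhere. They are consistent. The left side of Eq. 4 is a multiple of $\kappa_{\mathcal C}$, so they form a second fixed point.

A regular RG has a distinguished fixed point, which we now describe. Write
$$b_r(x)\propto\prod_{i\in r}\lambda_i^{x_i}\,\exp\Big(\sum_{\varnothing\ne S\subseteq r}u_{r,S}\,x^S\Big),$$
and for $T\subseteq S\subseteq r$ put

$$Z_r^T=\sum_{U\subseteq r\setminus T}\lambda^U\exp\Big(\sum_{S'\subseteq T\cup U,\ S'\not\subseteq T}u_{r,S'}\Big),\qquad N_{r,S}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\log Z_r^T.\tag{6}$$

The expectation of $x^T$ under $b_r$ is $\lambda^T\exp(\sum_{S'\subseteq T}u_{r,S'})\,Z_r^T/Z_r^\varnothing$. By Möbius inversion, consistency says that $u_{r,S}+N_{r,S}$ is constant on each $S$-class. Let $K_{\mathcal C}=\theta_{\mathcal C}$ if $|S|\ge2$ and $K_{\mathcal C}=0$ if $|S|=1$. Then Eq. 5 reads $\sum_{r\in\mathcal C}c_ru_{r,S}=K_{\mathcal C}$. Hence the fixed points are the solutions of

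$$u_{r,S}=\frac1{\kappa_{\mathcal C}}\Big(K_{\mathcal C}+\sum_{s\in\mathcal C}c_s\,(N_{s,S}-N_{r,S})\Big),\qquad r\in\mathcal C.\tag{7}$$

At $\lambda=0$ every $N_{r,S}$ vanishes identically in $u$. The implicit function theorem therefore gives an analytic solution for small $\lambda$. It is the only solution that stays bounded as $\lambda\to0$. We call it the *principal* fixed point.

At $K=0$ it is the product distribution $q$, with $u=0$. Write $b_r=q_r(1+\sum_S\beta_{\mathcal C}\chi_S)$, where $\chi_S$ is the product of the standardized variables in $S$ and $\mathcal C$ is the $S$-class of $r$. At $K=0$, and for any $\lambda$, the quadratic part of the free energy is $\frac12\sum\kappa_{\mathcal C}\beta_{\mathcal C}^2$. So regularity means that this Hessian is invertible. The principal fixed point thus extends analytically to all $\lambda$ when $K$ is small.

**Definition:** *The "strong-field order" of a regular RG is the largest $m$ such that, for all $\lambda$, $K$ and $i$, the principal fixed point of the model $(t\lambda,K)$ has $p_i-b_i=O(t^m)$ as $t\to0$. The "weak-coupling order" is defined in the same way with $(\lambda,tK)$.*

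## 4 A LIMIT ON ACCURACY

Fix a regular RG of width at most $W$. Call a graph on a subset of $V$ *covered* if it has a tree decomposition in which every bag has at most $W+1$ nodes and lies inside some region. In particular, a graph of tree-width greater than $W$ is not covered.

**Theorem 1: Barrier**
*Let $H$ be a connected subgraph of $G$ that is not covered, let $A$ be its node set, and let $i\in A$. At the principal fixed point, the coefficient of $\lambda^A\prod_{e\in H}K_e$ in $p_i-b_i$ equals 1. Consequently, for almost all $(\lambda,K)$ there is a $c>0$ such that, for small $t$,*
$$|p_i-b_i|\ge c\,t^{|A|}\ \text{ at }(t\lambda,K),\qquad |p_i-b_i|\ge c\,t^{|E(H)|}\ \text{ at }(\lambda,tK).$$

**Proof:** Subgraphs of covered graphs are covered. So is the union of two covered graphs whose common nodes form a clique in both. Indeed, each decomposition has a bag containing that clique, and we join these two bags.

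Let $\Gamma_r$ be the induced graph of $r$ if $r$ has no parent, and the complete graph on its variables otherwise. A child is a clique in the induced graph of its parent, so it has at most $W+1$ variables. Hence every $\Gamma_r$ is covered.

If an $S$-class has at least two members, each of them has a parent or has a child containing $S$. So $S$ is a clique of $\Gamma_s$ for every member $s$. It follows that if $S$ is not a clique of $\Gamma_r$, then the class of $r$ is $\{r\}$. In that case also $K_{\mathcal C}=0$, and Eq. 7 gives $u_{r,S}=0$.

Expand all quantities as power series in $(\lambda,K)$. Call a monomial *$S$-simple* if its $\lambda$-part is a squarefree product $\lambda^U$ with $U\cap S=\varnothing$. Its *graph* has nodes $S\cup U$, a clique on $S$, and every edge $e$ for which $K_e$ divides the monomial. We claim:

> If $S$ is a clique of $\Gamma_r$, every $S$-simple monomial of $u_{r,S}$ or $N_{r,S}$ has all its edges inside $S\cup U$, and its graph is covered.

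We use induction on $|U|$, treating $N$ before $u$. By Eq. 6, every monomial of $N_{r,S}$ arises as a product $\mu_0\mu_1\cdots\mu_k$ with $k\ge0$. Here $\mu_0$ is a nonconstant monomial in the activities of some set $U_0\subseteq r$. For $j\ge1$, $\mu_j$ is a monomial of some $u_{r,S_j}$ with $S_j\subseteq S\cup U_0$. Each $S_j$ is a clique of $\Gamma_r$, since otherwise $u_{r,S_j}=0$.

Let $U_j$ index the activities in $\mu_j$. If the product is $S$-simple, then $S,U_0,U_1,\dots,U_k$ are pairwise disjoint. So each $\mu_j$ with $j\ge1$ is $S_j$-simple and has $|U_j|<|U|$. By induction its graph is covered. Attach these graphs to $\Gamma_r[S\cup U_0]$ one at a time. The $j$th meets what has been built so far exactly in the clique $S_j$. The result is covered and contains the graph of the product. This proves the claim for $N_{r,S}$.

By Eq. 7, a monomial of $u_{r,S}$ is of one of two kinds. It may be $K_{ij}$ with $S=\{i,j\}$, and then its graph lies in $\Gamma_r$. Otherwise it is a monomial of some $N_{s,S}$ in a class with at least two members, where $S$ is a clique of $\Gamma_s$. The claim follows.

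Now $b_i=\lambda_i\exp(u_{r,\{i\}}+N_{r,\{i\}})$ for any region $r$ containing $i$. A monomial of $b_i$ that is squarefree in $\lambda$ is therefore $\lambda_i$ times a product of $\{i\}$-simple monomials whose graphs meet only at $i$. Its edges form a covered graph. Hence $\lambda^A\prod_{e\in H}K_e$ does not occur in $b_i$.

For the true model, expand each $e^{K_{jk}x_jx_k}$ as $1+(e^{K_{jk}}-1)x_jx_k$ and group the terms by connected components. This gives Mayer's formula
$$[\lambda^A]\log Z=\sum_F\prod_{e\in F}(e^{K_e}-1),$$
where $F$ ranges over the connected spanning subgraphs of $G[A]$. Since $p_i=\lambda_i\,\partial\log Z/\partial\lambda_i$, our monomial has coefficient 1 in $p_i$.

Thus the coefficient of $t^{|A|}$ at $(t\lambda,K)$ is a nonzero analytic function of $(\lambda,K)$, and so is the coefficient of $t^{|E(H)|}$ at $(\lambda,tK)$. Each vanishes only on a null set. □

**Corollary: Exactness**
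*If the true region marginals form a fixed point of a regular RG for all potentials, then its width is at least the tree-width of $G$.*

**Proof:** For the true marginals, $u$ stays bounded as $\lambda\to0$. They are therefore the principal fixed point, and Theorem 1 applies. □

## 5 OPTIMAL REGIONS

Every set of fewer than $\gamma_W$ nodes induces a graph of tree-width at most $W$, so we would like to use all such sets. If we linked them through their intersections, these would become large cliques and the width would be lost. Instead we give each set its own junction tree, and let different sets communicate only through nodes and edges.

| The region graph $RG_W$ |
| --- |
| 1 Let $\mathcal F$ consist of the nonempty node sets $A$ of size less than $\gamma_W(G)$ with $G[A]$ connected. Set $a_A=1-\sum_{B\in\mathcal F,\,B\supsetneq A}a_B$. |
| 2 Start from the Bethe graph. Give each node or edge region $A$ the weight $a_A$. |
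| 3 *For each $A\in\mathcal F$ with at least three nodes and $a_A\neq0$:* |
| 3a Choose a junction tree of $G[A]$ with bags of at most $W+1$ nodes. |
| 3b Add a new region of weight $a_A$ for each bag. Add a new region of weight $-a_A$ for each separator, as a child of its two bags. |
| 3c Make each new region a parent of the node and edge regions it contains. |
| 4 Put each factor in its own region and that region's ancestors. Apply Lemma 2. |

If $\gamma_W=\infty$, a junction tree of $G$ is already exact, so we assume $\gamma_W<\infty$.

**Theorem 2: Attainment**
*The graph $RG_W$ is valid and regular, and has width at most $W$. Let $G$ have maximum degree $\Delta$, let $|K_{ij}|\le J$, and write $\gamma=\gamma_W(G)$. There is a constant $C=C(\Delta,J)$ such that for $0<t<1/C$:*

*(a) if all $\lambda_i\le1$, the model $(t\lambda,K)$ has a fixed point with $|p_i-b_i|\le(Ct)^{\gamma}$ for all $i$;*

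*(b) for arbitrary $\lambda$, the model $(\lambda,tK)$ has a fixed point with $|p_i-b_i|\le(Ct)^{\gamma-1}$ for all $i$.*

*In both cases the fixed point is analytic in $t$ and is the principal one for small $t$.*

**Proof:** All regions have at most $W+1$ variables. In a junction tree, the bags containing a set $S$ form a subtree. If there are any, they outnumber the separators containing $S$ by one. If $S$ is a node or an edge, there is thus a single $S$-class, of weight $\sum_{A\supseteq S}a_A=1$. Every other class lies within one junction tree and has weight $a_A\ne0$. So Lemma 2 applies and the RG is regular.

Below, $C$, $t_0$ and $t_1$ depend only on $\Delta$ and $J$, and $C$ may change from line to line. Norms are maximum norms. We call nodes and edges *sites*. We use the standard fact that a node lies in at most $(e\Delta)^m$ connected sets of size $m$.

*Step 1: Coordinates.* Let $\theta$ be a vector indexed by the sites. In case (a) it stands for the activities $te^{\theta_i}$ and couplings $\theta_{ij}$. In case (b) it stands for $e^{\theta_i}$ and $t\theta_{ij}$. The given model is $\theta^*=(\log\lambda,K)$. Let $p_A^\theta$ be the model on $G[A]$.

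Node and edge marginals are determined by the odds of the nodes and the log odds ratios of the edges. We encode these in the same way as activities and couplings. The marginals of $p_A^\theta$ are then encoded by $\theta+M_A(\theta,t)$, where
$$M_{A,i}=\log\frac{Z^1}{Z^0},\qquad M_{A,ij}=\log\frac{Z^{11}Z^{00}}{Z^{10}Z^{01}},$$
and the second expression is divided by $t$ in case (b). Here $Z^\sigma$ is the partition function on $G[A]$ with the site fixed to $\sigma$ and the factors inside that site omitted.

We claim that for complex $\|\theta-\theta^*\|\le1$ and $|t|\le t_0$, the map $M_A$ is holomorphic and

$$\|M_A(\theta,t)\|\le C|t|.\tag{8}$$

Fixing a site changes the activities of at most $2\Delta$ neighbors. Let $z_v$ be the resulting activities and $k_e$ the couplings. Then $Z^\sigma=\Xi\cdot\prod_v(1+z_v)$. The quantity $\Xi$ is a sum over families of disjoint connected sets $P$ with $|P|\ge2$, each set having weight
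$$\omega(P)=\prod_{v\in P}\frac{z_v}{1+z_v}\ \sum_F\prod_{e\in F}(e^{k_e}-1).$$
Here $F$ ranges over the connected spanning subgraphs of $G[P]$. In case (a) we have $|z_v|\le C|t|$. In case (b) we have $\operatorname{Re}z_v>0$ and $|k_e|\le C|t|$. Either way $|\omega(P)|\le(C|t|)^{|P|-1}$, so $\sum_{P\ni v}|\omega(P)|e^{|P|}\le1$ when $t_0$ is small.

We now use the induction of [Gruber and Kunz, 1971]. Write $\Xi_U$ for the sum restricted to sets inside $U$. Then
$$\frac{\Xi_U}{\Xi_{U\setminus v}}=1+\sum_{v\in P\subseteq U}\omega(P)\frac{\Xi_{U\setminus P}}{\Xi_{U\setminus v}}.$$
By induction on $|U|$ the last sum has modulus at most $1/e$. So $\Xi_U\neq0$ and $|\log(\Xi_U/\Xi_{U\setminus v})|\le1$.

Once the neighbors of the site are deleted, $\Xi$ does not depend on $\sigma$. Changing $\sigma$ multiplies each of their factors $1+z_v$ by $1+O(t)$. Hence the logarithms defining $M_A$ are holomorphic and uniformly bounded. They vanish at $t=0$. In case (b) the edge logarithm vanishes to second order, because the first-order term of $\log Z^\sigma$ is additive in $\sigma_i$ and $\sigma_j$. Schwarz's lemma gives Eq. 8.

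*Step 2: Inversion.* Decrease $t_0$ so that $\|M_A\|\le1/16$. By Cauchy's estimate, $M_A$ is $\frac14$-Lipschitz on $\|\theta-\theta^*\|\le3/4$. For $\|\xi-\theta^*\|\le1/2$, the map $\theta\mapsto\xi-M_A(\theta,t)$ is therefore a contraction of that ball. Its fixed point
$$\theta^A=\xi+n_A(\xi,t)$$
is the model on $G[A]$ whose marginals are encoded by $\xi$. The function $n_A$ is holomorphic, is bounded by $1/16$, and vanishes at $t=0$. We set it to zero on sites outside $A$.

*Step 3: Cumulants.* Define
$$\tilde n_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}n_A,\qquad\text{so that}\qquad n_A=\sum_{B\subseteq A}\tilde n_B.$$
Since $n_A$ is additive over the components of $G[A]$, we have $\tilde n_B=0$ unless $G[B]$ is connected. Its coordinate at a site $s$ vanishes unless $s\subseteq B$. We claim that this coordinate is $O(t^{|B|-|s|})$.

In case (a), the equation for $n_A$ involves $t$ and the node coordinates of $\xi$ only through $y_j=te^{\xi_j}$. By the implicit function theorem, $n_A$ is a power series in $y$ near $0$. Setting $y_j=0$ removes $j$ from the equations of all sites not containing $j$. So $n_{A,s}=n_{A\setminus j,s}$ at $y_j=0$ whenever $j\notin s$. Hence $\tilde n_{B,s}$ is divisible by $y_j$ for every $j\in B\setminus s$.

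In case (b), multiply the edge coordinates of $n_A$ by $t$. The result is a power series in the log odds ratios $y_e=t\xi_e$ near $0$. This follows from the inverse function theorem, since the unscaled map from parameters to marginals has a unitriangular Jacobian at zero coupling. Suppose $y_e=0$ on all edges across a partition $B=B_1\cup B_2$ into nonempty parts. Then for $A\subseteq B$, the matching model on $A$ is the product of those on $A\cap B_1$ and $A\cap B_2$. The alternating sum $\tilde n_B$ therefore vanishes. So the edges of each of its monomials connect $B$, and the monomial has degree at least $|B|-1$. Dividing the edge coordinates by $t$ again proves the claim.

Schwarz's lemma now yields

$$|\tilde n_{B,s}|\le2^{|B|}\,(|t|/t_0)^{\max(1,\,|B|-|s|)}.\tag{9}$$

*Step 4: The fixed point.* Put $R=\sum_{B\in\mathcal F}\tilde n_B$. By Eq. 9 and the count of connected sets, $\|R\|\le C|t|$ for $|t|\le t_1$. Hence $R$ is $C|t|$-Lipschitz on $\|\xi-\theta^*\|\le1/4$. For $t_1$ small, the equation

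$$\xi=\theta^*-R(\xi,t)\tag{10}$$

has a unique solution in that ball. It is holomorphic in $t$ and real for real $t$.

Give the regions belonging to $A$ the marginals of $p_A^{\theta^A}$. These beliefs are consistent. Within the junction tree of $A$, the log beliefs of the bags minus those of the separators add up to $\log p_A^{\theta^A}$. So Eq. 5 holds when $S$ is not a site. At a site $s$, the identity $\sum_{A\supseteq B}a_A=1$ for $B\in\mathcal F$ gives
$$\sum_{A\supseteq s}a_A\theta^A_s=\xi_s+\sum_{B\in\mathcal F}\tilde n_{B,s}=\theta_s^*,$$
which is again Eq. 5. We therefore have a fixed point. As $t\to0$, its coefficients $u$ stay bounded in case (a), and it tends to the product distribution in case (b). So it is principal.

*Step 5: The error.* Repeat Step 4 with all connected sets in place of $\mathcal F$. Then $R$ becomes $n_V$, and the solution $\xi'$ encodes the true marginals. Subtracting the two equations gives
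$$\xi-\xi'=R(\xi',t)-R(\xi,t)+\sum_{|B|\ge\gamma}\tilde n_B(\xi',t).$$
Since $\gamma\ge3$, Eq. 9 bounds the last sum by $(Ct)^{\gamma-2}$ at edges and by $(Ct)^{\gamma-1}$ at nodes. The Lipschitz bound first gives $\|\xi-\xi'\|\le(Ct)^{\gamma-2}$. Substituting this back gives $|\xi_i-\xi_i'|\le(Ct)^{\gamma-1}$, which proves (b). In case (a), the derivative of the marginal with respect to $\xi_i$ is at most $te^{1/4}$. This supplies the remaining factor of $t$. □

The proof also computes the fixed point. Both iterations are contractions, and they use only exact inference on graphs of tree-width at most $W$.

**Corollary: Optimal Order**
*Among regular RGs of width at most $W$ on $G$, the largest strong-field order is exactly $\gamma_W(G)$. The largest weak-coupling order lies between $\gamma_W(G)-1$ and $\Delta\gamma_W(G)/2$.*

**Proof:** A subgraph of tree-width greater than $W$ with $\gamma_W$ nodes is connected and has at most $\Delta\gamma_W/2$ edges. Apply Theorem 1 to it. Theorem 2 gives the lower bounds. □

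## 5.1 LATTICES

**Corollary: Lattices**
*Let $G$ be a box in $\mathbb Z^d$, $d\ge2$, that is sufficiently large in terms of $W$. In both regimes the optimal order at width $W$ is $\Theta(W^{d/(d-1)})$. The cluster variation graph generated by all cubes with $L\ge2$ nodes per side has order at most $4L$. This is $O(W^{1/d})$ in terms of its width $W$.*

**Proof:** Take $k$ nodes and let $\ell=\lceil k^{1/d}\rceil$. In each direction, delete the nodes whose coordinate lies in the least populated residue class modulo $\ell$. The remaining components lie in cubes of side less than $\ell$. So the $k$ nodes induce tree-width at most $dk/\ell+\ell^{d-1}=O(k^{1-1/d})$. Conversely, a cube of side $\ell$ has tree-width $\Omega(\ell^{d-1})$, by the isoperimetric inequality for grids [Bollobás and Leader, 1991]. Thus $\gamma_W=\Theta(W^{d/(d-1)})$.

For the second statement, let $H$ be the boundary of a square with $L$ edges per side. Consider its left side, its bottom side, and the union of the other two sides. These are three connected sets that intersect pairwise, so every tree decomposition has a bag meeting all three. That bag meets two opposite sides and fits in no region. By Theorem 1 the order is at most $4L$. Finally, neighboring cubes share a child with $L^{d-1}(L-1)$ variables, so $W=\Omega(L^d)$. □

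**Example:** On the square lattice the optimal order is $\Theta(W^2)$, while Kikuchi's overlapping squares give $O(\sqrt W)$. More generally, a planar graph with $k$ nodes has tree-width $O(\sqrt k)$ [Lipton and Tarjan, 1979]. So on every planar graph of bounded degree, at a fixed small $t$, the error of $RG_W$ is $e^{-\Omega(W^2)}$.

## 6 EXACT FIXED POINTS AT WIDTH FOUR

One might expect small width to rule out exactness for any valid RG. It does not. A *fair coin* is a binary variable that appears in no factor. Adding coins changes neither $\gamma_W$ nor the distribution of $x$.

**Theorem 3: Universality**
*For every graph $G$ there is a valid RG of width at most 4, on the variables of $G$ and five fair coins, with the following property. For all $\lambda$ and $K$, GBP has a fixed point with positive messages whose beliefs on the nodes and edges of $G$ are exact.*

**Proof:** We may assume $|V|\ge2$. We first build a weighted graph that uses four coins $y_1,\dots,y_4$ and satisfies Eq. 4, ignoring C1 and C2 for the coins. Each factor is placed in its Bethe region and the ancestors of that region.

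*Step 1: Tables.* Let $\Omega=\{0,1\}^V$. For every map $\pi$ from $\Omega$ onto $\{0,1\}$ or $\{0,1\}^2$, add a region on $\{y_1\}$ or $\{y_1,y_2\}$ respectively. We call these regions *tables*. The node and edge regions also count as tables, with $\pi$ the coordinate projection. Each table $T$ receives the belief $b_T=\pi_Tp$, the image of $p$ under its map.

There are integer weights such that the entropies satisfy

$$\sum_Tw_T\operatorname{Ent}(\pi_Tq)=\operatorname{Ent}(q)\quad\text{for every distribution }q\text{ on }\Omega.\tag{11}$$

To find them, give the node and edge regions their Bethe counting numbers. Cancel these by opposite weights on the coin tables with the same maps. Then list $\Omega=\{\sigma_1,\dots,\sigma_N\}$ and put $X_k=\{\sigma_1,\dots,\sigma_k\}$. Add the weights that appear in the following telescoping identity between entropies of partitions:
$$\operatorname{Ent}(q)=\operatorname{Ent}(X_{N-1},\text{rest})+\sum_{k=1,3,\dots,N-3}\big[\operatorname{Ent}(X_k,\sigma_{k+1},\sigma_{k+2},\text{rest})-\operatorname{Ent}(X_{k+2},\text{rest})\big].$$

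A *link* is a pair of nontrivial events $X,X'$ in distinct tables $T,T'$ with the same preimage in $\Omega$. Suppose measures $\delta_T$ of mass zero agree on all links. They then define a function on the subsets of $\Omega$. This function is additive, because any two disjoint subsets are unions of parts of one partition into four parts. So the $\delta_T$ are images of a single signed measure on $\Omega$.

Differentiating Eq. 11 at $q=p$ shows that such families satisfy Eq. 4. By linear algebra there are thus real multipliers $\phi$, one per link, with

$$\sum_Tw_T\langle\log b_T,\delta_T\rangle+\sum_{\text{links}}\phi\,\big(\delta_T(X)-\delta_{T'}(X')\big)=\sum_a\langle\log\psi_a,\delta_a\rangle\tag{12}$$

for all families of mass zero. Here $\delta_a$ refers to the Bethe region of $a$.

*Step 2: Regions that act as multipliers.* Let $\epsilon=(1,1,-1,-1)$. For each link add the following new regions:

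- For $k=1,\dots,4$, a region $R_k=T\cup\{y_3,y_4\}$ of weight $\epsilon_k$ and a region $R_k'=T'\cup\{y_3,y_4\}$ of weight $-\epsilon_k$.
- For each $k$, a region $\{y_3,y_4\}$ of weight 0, as a child of $R_k$ and $R_k'$.
- Regions $T\cup\{y_3\}$ and $T\cup\{y_4\}$ of weight 0, each a child of all four $R_k$ and a parent of $T$. The same is done for $T'$.

For $0<\alpha<\sqrt\rho<1$, put $s=\alpha(1-\rho)/(\rho-\alpha^2)$. On the states $00,01,10,11$ of $(y_3,y_4)$, define the distributions
$$Q^0_\alpha\propto(s,1,1,s),\qquad Q_\alpha^1=\frac{\alpha^{y_3+y_4}}{\nu(\alpha)}\,Q^0_\alpha,\qquad\nu(\alpha)=\frac{(1+\rho)\,\alpha(1+\alpha)}{2(\alpha+\rho)}.$$
Substitution shows that $Q^1_\alpha$ is normalized. Each coin has odds 1 under $Q_\alpha^0$ and odds $(\alpha+s\alpha^2)/(s+\alpha)=\rho$ under $Q_\alpha^1$. Neither value depends on $\alpha$.

Choose $\rho$ and $\alpha_1,\dots,\alpha_4$ with $\alpha_1\alpha_2=\alpha_3\alpha_4$. Give $R_k$ the belief $b_TQ^1_{\alpha_k}$ on the event $X$ and $b_TQ^0_{\alpha_k}$ off it. Define the belief of $R_k'$ in the same way from $X'$. Their marginals on common children agree, because $b_T(X)=b_{T'}(X')$ and the odds do not depend on $k$. We have
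$$\log b_{R_k}=\log b_T+\log Q^0_{\alpha_k}+1_X\,(y_3+y_4)\log\alpha_k-1_X\log\nu(\alpha_k).$$

Insert this into the left side of Eq. 4. The first term cancels because $\sum_k\epsilon_k=0$. The second cancels between $R_k$ and $R'_k$, through their common child. The third cancels through the children $T\cup\{y_3\}$ and $T\cup\{y_4\}$, because $\sum_k\epsilon_k\log\alpha_k=0$. The same cancellations occur for $T'$. What remains is
$$\phi\,\big(\delta_T(X)-\delta_{T'}(X')\big),\qquad\phi=-\sum_k\epsilon_k\log\nu(\alpha_k).$$

Every real $\phi$ can be obtained. For $\tau\ge1$, take $\rho=1/(4\tau^2)$ and $\alpha=(\rho\tau,\rho/\tau,\rho,\rho)$. Then
$$e^\phi=\frac{(1+\tau)(1+1/\tau)}4\cdot\frac{(1+\rho)^2}{(1+\rho\tau)(1+\rho/\tau)}.$$
This is continuous in $\tau$, equals 1 at $\tau=1$, and tends to infinity. Exchanging $(\alpha_1,\alpha_2)$ with $(\alpha_3,\alpha_4)$ changes the sign of $\phi$. So Eq. 12 gives Eq. 4 on the whole weighted graph. Only the beliefs depend on the potentials.

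*Step 3: Validity.* Add the fifth coin $y_0$ to every region that contains a coin. Replace the belief of such a region by $\frac12b_r(x,y\oplus y_0)$, where $y_0$ is added modulo 2 to each other coin. Every coin now has a uniform marginal in every region.

Add one node region for each coin, as a child of all regions containing that coin. Give it the uniform belief and the weight required by C2. The beliefs are consistent, and C1 holds.

The map $(x,y,y_0)\mapsto(x,y\oplus y_0)$ sends a variation of the new graph to a variation of the old one. It preserves each $\langle\log b_r,\delta_r\rangle$. The new node regions contribute zero. So Eq. 4 still holds. No region has more than five variables, and Lemma 2 completes the proof. □

This RG is not regular, since each child $\{y_3,y_4\}$ lies in a class of total weight 0. It is also enormous, and its beliefs on regions containing coins are in general not true marginals. The theorem shows what GBP fixed points can express. It does not give a fast algorithm.

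## 7 DISCUSSION

For regular region graphs, a budget on the region-width buys an order of accuracy set by one graph parameter, the $W$-girth. This supports the proposal of [Welling, 2004] to use large regions of small width. On lattices such regions improve the order over Kikuchi's cubes by a power of $W$.

Several earlier results are related. Comparing particular cluster approximations with series expansions is a classical exercise, reviewed in [Pelizzola, 2005]. Theorem 1 applies to all regular choices of regions at once. [Pakzad and Anantharam, 2005] study when a given Kikuchi approximation is exact. [Chandrasekaran et al., 2008] show, under complexity-theoretic and graph-theoretic hypotheses, that large tree-width makes inference hard. Our barrier concerns only GBP, but it is unconditional and identifies the term that is missed.

The construction in section 5 builds on three known ideas. Regions that need to agree only on edges appear in the structured region graphs of [Welling et al., 2005]. Möbius inversion of maximum entropies at fixed pair marginals was used for the inverse Ising problem by [Cocco and Monasson, 2012]. The estimates use standard cluster expansion methods. Cluster corrections around a BP fixed point are developed in [Welling et al., 2012] and [Midha and Zhang, 2025]. Those methods add a series to the output of BP, whereas Theorem 2 concerns a fixed point of GBP itself.

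The results have limits. They are proved for binary pairwise models, and Theorems 1 and 2 concern strong fields or weak interactions. We have optimized the width, but the number of regions in $RG_W$ can be exponential in $\gamma_W$. Its fixed point may be a saddle of the free energy, so we claim convergence only for the iteration in the proof and not for the usual message updates. We leave open the exact weak-coupling order, and whether $\gamma_W$ can be reached up to a constant factor without copies of regions.

## References

[Bollobás and Leader, 1991] Bollobás, B. and Leader, I. (1991). Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11:299–314.

[Chandrasekaran et al., 2008] Chandrasekaran, V., Srebro, N., and Harsha, P. (2008). Complexity of inference in graphical models. In *Uncertainty in Artificial Intelligence*. arXiv:1206.3240.

[Cocco and Monasson, 2012] Cocco, S. and Monasson, R. (2012). Adaptive cluster expansion for the inverse Ising problem: convergence, algorithm and tests. *Journal of Statistical Physics*, 147:252–314.

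[Gelfand and Welling, 2012] Gelfand, A. and Welling, M. (2012). Generalized belief propagation on tree robust structured region graphs. In *Uncertainty in Artificial Intelligence*. arXiv:1210.4857.

[Gruber and Kunz, 1971] Gruber, C. and Kunz, H. (1971). General properties of polymer systems. *Communications in Mathematical Physics*, 22:133–161.

[Lipton and Tarjan, 1979] Lipton, R. and Tarjan, R. (1979). A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36:177–189.

[Midha and Zhang, 2025] Midha, S. and Zhang, Y. F. (2025). Beyond belief propagation: cluster-corrected tensor network contraction with exponential convergence. arXiv:2510.02290.

[Pakzad and Anantharam, 2005] Pakzad, P. and Anantharam, V. (2005). Estimation and marginalization using the Kikuchi approximation methods. *Neural Computation*, 17:1836–1873.

[Pelizzola, 2005] Pelizzola, A. (2005). Cluster variation method in statistical physics and probabilistic graphical models. *Journal of Physics A*, 38:R309–R339.

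[Peltre, 2020] Peltre, O. (2020). Message-passing algorithms and homology. arXiv:2009.11631.

[Welling, 2004] Welling, M. (2004). On the choice of regions for generalized belief propagation. In *Uncertainty in Artificial Intelligence*. arXiv:1207.4158.

[Welling et al., 2005] Welling, M., Minka, T., and Teh, Y. W. (2005). Structured region graphs: morphing EP into GBP. In *Uncertainty in Artificial Intelligence*. arXiv:1207.1426.

[Welling et al., 2012] Welling, M., Gelfand, A., and Ihler, A. (2012). A cluster-cumulant expansion at the fixed points of belief propagation. In *Uncertainty in Artificial Intelligence*.

[Yedidia et al., 2005] Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51:2282–2312.
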